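# The Minimax Error of High-dimensional Classification with Noisy Labels, and the Value of the Midpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification of a two-class Gaussian mixture from noisy labels when the dimension $p$ is proportional to the sample size $n$. El Firdoussi and Seddik optimized the labels of a ridge classifier for this problem, after placing the midpoint of the two class means at the origin. We determine how much better any method can do, and how much that centering is worth. With the midpoint known, we find the limiting minimax error for all class proportions and noise rates, and attain it in polynomial time. With the midpoint unknown, or known up to any given distance, we do the same for every label noise channel whenever the class proportions satisfy $\pi_1\pi_2\ge 1/6$. For all other proportions, the formula fails at some noise rates. The main tool is a new inequality for the binary-input Gaussian channel. We also show that centering is not a harmless reduction: the optimized ridge classifier can have an exponentially small error on a problem where, without the midpoint, no method does appreciably better than predicting the majority class.

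## 1 Introduction

Exact high-dimensional formulas make it possible to tune a classifier within a chosen family. They do not say how much is lost by choosing that family. A case in point is the *Labels-Perturbed Classifier* (LPC) of El Firdoussi and Seddik [1], a ridge classifier whose targets are adjusted for class-conditional label noise. They compute its limiting accuracy on a Gaussian mixture and give the best targets in closed form. Their analysis starts by subtracting the midpoint of the two class means from the data, a step they regard as costing no generality.

That step matters. Up to scale, the optimized targets are the noisy labels plus a constant, and the constant acts only through the sample mean of the features. With unequal classes and a known midpoint, this mean points along the signal however noisy the labels are. If the features are instead centered at their own mean, the constant has no effect.

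In this paper we therefore let the midpoint be known up to a distance $\tau\in[0,\infty]$, and ask for the smallest error of *any* learning rule. We prove a lower bound in which $\tau$ enters through one explicit number. We then construct a polynomial-time relabeling method whose starting point, for $\tau=0$, is the optimized LPC. The two bounds agree for every noise channel when $\tau=0$. They agree for every noise channel and every $\tau$ exactly when the smaller class has proportion at least $(3-\sqrt3)/6\approx 21.1\%$. This covers the class proportions of all the binary experiments in [1].

Section 2 reviews earlier work, and Section 3 sets up the problem. Section 4 states the main results, Section 5 applies them to LPC, and Section 6 concludes. The proofs are in the Appendix.

## 2 Related work

*Restricted families of classifiers:* Mai and Liao [2] identify the best convex loss for clean labels, and [1] identifies the best ridge targets for noisy ones. Buna, Liu and Rebeschini [3] obtain minimax rates under label flips when the covariance spectrum decays. We seek exact constants in the proportional regime.

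*Information-theoretic limits:* Miolane [4] computes the mutual information of rectangular rank-one estimation, and Lelarge and Miolane [5] compute the Bayes risk of a semi-supervised Gaussian mixture. Our lower bound uses the cavity method of this literature, together with Montanari's idea [6] that a few extra observations decorrelate a posterior.

*Uniqueness of fixed points:* For balanced classes without labels, uniqueness follows from a concavity property proved by Deshpande, Abbe and Montanari [7]. Yu and Polyanskiy [8] prove uniqueness on trees with symmetric side information, and our case $\tau=0$ is a Gaussian analogue of their theorem. The boundary $\pi_1\pi_2=1/6$ is known from *unlabeled* asymmetric community detection and tree reconstruction [9, 10, 11]. What we add is that no label channel creates a second fixed point on the balanced side of this boundary. Concavity cannot show this, since noisy labels can destroy concavity even for balanced classes.

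The closest works are those of Léger and Couillet [12] and Javanmard, Das, Epasto and Mirrokni [13]. The first gives fixed-point equations for the Bayes risk with uncertain labels and balanced classes, with a proof sketch. The second allows unequal classes, assumes a known midpoint, and finds the best retraining rule within a family of message-passing schemes. Its recursion is our map $\Psi$ at $\tau=0$, and it is shown there to have at least one fixed point. We prove that this fixed point is unique and gives the optimum over all learning rules. To our knowledge, the results for unequal classes and $\tau>0$ have no earlier counterpart.

## 3 Problem setting and Background

### 3.1 Noisy labels with an uncertain midpoint

Let $(y_i,\tilde y_i)$ be i.i.d. copies of a pair $(y,\tilde y)$ with $\mathbb P(y=-1)=\pi_1$ and $\mathbb P(y=1)=\pi_2$. The noisy label $\tilde y$ takes finitely many values. The main example is class-conditional flipping with rates $\varepsilon_++\varepsilon_-<1$, but missing labels and multiple annotators are also covered. We name the classes so that $0<\pi_1\le\pi_2$, and set
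$$b=\pi_2-\pi_1,\qquad t=\mathbb E[y\mid\tilde y],\qquad h=\operatorname{artanh}t\in[-\infty,\infty],\qquad r=\mathbb E t^2 .$$
The values of $t,h$ on sample $i$ are written $t_i,h_i$. The learner observes $(x_i,\tilde y_i)_{i\le n}$, where
$$x_i=c+y_i\mu+z_i,\qquad z_i\sim\mathcal N(0,I_p),$$
and the $z_i$ are independent of each other and of the labels. The unknown parameters lie in
$$\Theta_\tau=\{(\mu,c):\ \lambda\le\|\mu\|^2\le2\lambda,\ \|c\|\le\tau\}.$$
The bound $2\lambda$ only serves to keep the signal bounded. The model of [1] is $\tau=0$.

For a fresh pair $(x_0,y_0)$, the minimax error is
$$\mathcal R_n(\tau)=\inf_{\hat y}\ \sup_{(\mu,c)\in\Theta_\tau}\mathbb P\big(\hat y(x_0)\ne y_0\big).$$
The infimum is over all learning rules, possibly randomized. They may use $\lambda$, $\tau$ and the law of $(y,\tilde y)$.

### 3.2 Scalar channel background

Let $Z\sim\mathcal N(0,1)$ be independent of the labels. The posterior mean of $y$ given $\tilde y$ and $sy+\sqrt sZ$ is
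$$m_s=\tanh(h+sy+\sqrt sZ).$$
Put $V(s)=\operatorname{Var}(m_s)$. Then $\mathbb Em_s=b$ and $\mathbb E[ym_s]=\mathbb Em_s^2=V(s)+b^2$. The function $V$ is continuous and nondecreasing, with $V(0)=r-b^2$.

A test point carries no label. The Bayes error for predicting $y$ from $sy+\sqrt sZ$ alone is
$$\mathcal E(s)=\pi_1\,\varphi\Big(\sqrt s-\frac{h_b}{\sqrt s}\Big)+\pi_2\,\varphi\Big(\sqrt s+\frac{h_b}{\sqrt s}\Big),\qquad h_b=\operatorname{artanh}b,$$
where $\varphi(x)=\mathbb P(Z>x)$. It is continuous and strictly decreasing, with $\mathcal E(0)=\pi_1$.

## 4 Main Results

### 4.1 A lower bound for all learning rules

**Assumption 4.1 (Growth rates).** As $n\to\infty$, $p/n\to\eta\in(0,\infty)$. The numbers $\lambda>0$ and $\tau\in[0,\infty]$ and the law of $(y,\tilde y)$ are fixed. The labels are informative, that is, $r>b^2$.

We make this assumption throughout. The least favorable midpoint has a component $-\kappa\mu$ along the signal and an orthogonal component of length $\sigma$, where
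$$\begin{cases}\kappa=\min\Big\{\dfrac{\tau}{\sqrt\lambda},\ \dfrac{\eta+\tau^2}{b\lambda}\Big\},\quad\sigma^2=\tau^2-\lambda\kappa^2,&\text{if }\tau<b\sqrt\lambda,\\[2mm] \kappa=b,\quad\sigma=0,&\text{if }\tau\ge b\sqrt\lambda.\end{cases}$$
Define
$$\beta=\frac{\eta(b-\kappa)}{\eta+\sigma^2},\qquad\omega=\beta(b-\kappa).\tag{1}$$
We call $\omega$ the *value of the midpoint*. It equals $b^2$ at $\tau=0$, and it vanishes exactly when $\tau\ge b\sqrt\lambda$. All our results are expressed through the map
$$\boxed{\ \Psi(s)=G\big(V(s)+\omega\big),\qquad G(q)=\frac{\lambda^2q}{\eta+\lambda q}.\ }\tag{2}$$
This map is continuous, nondecreasing and bounded, with $\Psi(0)>0$. It therefore has a smallest fixed point $\underline s>0$ and a largest fixed point $\overline s$.

**Theorem 4.2 (Lower bound).** $\ \liminf_{n}\mathcal R_n(\tau)\ge\mathcal E(\overline s)$.

### 4.2 The Cross-fitted Relabeling Classifier (CRC)

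The classifier alternates between averaging the features with soft labels and replacing the labels by posterior means, as in [13]. In place of the memory terms of message passing, it uses cross-fitting over both samples and coordinates.

**Calibration.** Given a direction $w$, let $e=w/\|w\|$, with an arbitrary fixed choice if $w=0$. Given also a set $J$ of samples, define
$$\hat A=\frac{\sum_{j\in J}(t_j-\bar t_J)\,e^\top x_j}{|J|\,(r-b^2)},\qquad \hat C=e^\top\bar x_J-b\hat A,\qquad L_J[w](x)=\hat A\,(e^\top x-\hat C),\tag{3}$$
where bars denote averages.

**Relabeling.** Apply one Haar-distributed rotation to all feature vectors, including the test point. Split the samples into $K=\lceil\log n\rceil$ folds and the coordinates into $K$ blocks, with sizes as equal as possible. For a union $S$ of folds and a union $T$ of blocks, start from $a_i^0(S,T)=t_i$ for $i\in S$, and set
$$w^k_I(S,T)=\frac1n\sum_{i\in S}(a_i-\bar a+\beta)\,x_{i,I},\quad\text{with }a=a^k(S,T\setminus I),\quad\text{for each block }I\subset T,$$
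$$a_i^{k+1}(S,T)=\tanh\Big(h_i+L_J\big[w^k(S\setminus J,T)\big](x_i)\Big),\quad\text{for each fold }J\subset S\text{ and }i\in J.$$
The vector $w^k(S,T)$ is zero outside $T$. With $J_1$ the first fold, the classifier $\mathrm{CRC}_k$ predicts the sign of
$$h_b+L_{J_1}\big[w^k([n]\setminus J_1,[p])\big](x_0).$$

There are at most $4^K$ pairs $(S,T)$, so the running time is bounded by one polynomial in $n$ for all $k\le K/2$. For $\tau=0$ we have $\beta=b$, and for $\tau=\infty$ we have $\beta=0$. In these two cases the method does not need to know $\lambda$.

**Theorem 4.3 (Error of CRC).** Let $s_0=\Psi(0)$ and $s_{k+1}=\Psi(s_k)$, so that $s_k\uparrow\underline s$. For each fixed $k$, the worst-case error of $\mathrm{CRC}_k$ over $\Theta_\tau$ converges to $\mathcal E(s_k)$. Consequently, if $k\to\infty$ slowly enough, it converges to $\mathcal E(\underline s)$.

### 4.3 When the two bounds meet

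**Theorem 4.4 (Exact minimax error).** Suppose that $\tau=0$ or that $\pi_1\pi_2\ge1/6$. Then, for every label channel and all $\lambda$ and $\eta$, the map $\Psi$ has a unique fixed point $s^*$, and
$$\lim_{n\to\infty}\mathcal R_n(\tau)=\mathcal E(s^*).$$
This limit is attained in polynomial time by CRC.

The theorem rests on the following inequality. For a number $t\in[-1,1]$, let $F_t(s)$ denote $\mathbb Em_s^2$ conditionally on $\mathbb E[y\mid\tilde y]=t$.

**Proposition 4.5 (A tangent inequality for the binary Gaussian channel).** For all $s>0$ and $t\in[-1,1]$,
$$F_t(s)-sF_t'(s)>\psi(t):=t^2-\Big(|t|-\tfrac1{\sqrt3}\Big)_+^2 .$$

The function $\psi$ is a Huber function, so it is convex, and Jensen's inequality handles all label channels at once. The proof also shows that the minimum mean square error of a binary input without side information is convex in the signal-to-noise ratio if and only if $\pi_1\pi_2\ge1/6$.

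**Theorem 4.6 (The constant $1/6$ is sharp).** Let $\pi_1\pi_2<1/6$ and $\tau=\infty$. There exist $\lambda$, $\eta$ and flip rates $\varepsilon_+=\varepsilon_-<1/2$ such that $\limsup_n\mathcal R_n(\infty)<\mathcal E(\underline s)$.

The rule that beats CRC in Theorem 4.6 samples from a posterior distribution, and we know no efficient implementation of it.

## 5 Consequences for the Labels-Perturbed Classifier

In this section the noise is class-conditional flipping. Up to a scalar factor, the LPC of [1] is
$$w=\Big(\frac1nXX^\top+\gamma I\Big)^{-1}\frac1nX(\tilde y+\rho\mathbf 1),\qquad\rho=\rho_+-\rho_-,$$
where $X=[x_1,\dots,x_n]$ and $\tilde y$ is here the vector of noisy labels. If $X\mathbf 1=0$, then $\rho$ drops out.

**Proposition 5.1 (LPC against the minimax error).**

1. Let $c=0$ and $\|\mu\|^2=\lambda$. The infimum over $(\rho,\gamma)$ of the limiting error of LPC is $\varphi(\sqrt{G(r)})$.
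2. For $\tau=0$, we have $s^*=G(q^*)$ with $q^*=V(s^*)+b^2$, and $q^*>r$ unless the labels are clean. The best LPC needs $q^*/r$ times as many samples to reach the signal-to-noise ratio $s^*$. This factor tends to $1/r$ as $\lambda\to\infty$.
3. Let $\lambda=\eta=1/\pi_1$ with $\pi_1\le0.1$, and take any flip rates. Given the midpoint, the optimized LPC with large $\gamma$ has limiting error at most $e^{-1/(6\pi_1)}$. Without the midpoint, $\liminf_n\mathcal R_n(\infty)\ge(1-o(1))\pi_1$ as $\pi_1\to0$, even with clean labels.

As an example, take the values $\pi_1=0.3$, $\varepsilon_+=0.4$, $\varepsilon_-=0.3$ and $\lambda=4$ used in [1], with $\eta=1$. Then $b^2=0.16$ and $r\approx0.2235$. Equation (8) below gives $1-b^2-e^{-s/2}\le V(s)\le1-b^2$. Substituting in (2) yields $3<s^*\le3.2$ for $\tau=0$, and $2.8<s^*<3.09$ for $\tau=\infty$.

| Method | Midpoint | Limiting error |
|---|---|---|
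| Optimized LPC, best $\gamma$ | known | about 8.5% |
| Minimax (attained by CRC) | known | between 3.3% and 3.8% |
| Minimax (attained by CRC) | unknown | between 3.5% and 4.3% |

## 6 Conclusion & future directions

In the isotropic model of [1], the error of the optimized LPC can be lowered to $\mathcal E(s^*)$ in polynomial time, and no rule can lower it further. The same holds with an uncertain midpoint when $\pi_1\pi_2\ge1/6$. The entire effect of the midpoint is then the term $\omega$ in (2).

When $\Psi$ has several fixed points, we only place the minimax error between $\mathcal E(\overline s)$ and $\mathcal E(\underline s)$, and we prove no computational lower bound. We also assume, as the optimized LPC does, that the class proportions and noise rates are known. A version of Proposition 4.5 for more than two classes would be a natural next step.

# Appendix

Section A collects three lemmas. Sections B and C prove Theorems 4.2 and 4.3. Section D proves Proposition 4.5 and Theorem 4.4. Section E proves Theorem 4.6, and Section F proves Proposition 5.1. Constants $C$ do not depend on $n$.

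## A Useful lemmas

**Lemma A.1 (Diffuse mixtures).** Let $\theta\in\mathbb R^p$ be random with mean $\hat\theta$ and covariance $\Gamma$, and let $z\sim\mathcal N(0,I_p)$ be independent of it. For $R>0$ with $R^2\ge2\operatorname{Tr}\Gamma$,
$$\mathrm{TV}\big(\mathrm{Law}(\theta+z),\,\mathcal N(\hat\theta,I_p)\big)\le\frac{\operatorname{Tr}\Gamma}{R^2}+\Big(Re^{R^2}\sqrt{2\|\Gamma\|}\Big)^{1/2}.$$

*Proof.* Condition $\xi=\theta-\hat\theta$ on $\|\xi\|\le R$. This changes its law by at most $\operatorname{Tr}\Gamma/R^2\le1/2$ in total variation, and afterwards $\mathbb E\xi\xi^\top\preceq2\Gamma$. Let $\xi'$ be an independent copy of the conditioned vector. The $\chi^2$-divergence of the law of $\xi+z$ from that of $z$ is
$$\mathbb Ee^{\xi^\top\xi'}-1\le e^{R^2}\,\mathbb E|\xi^\top\xi'|\le Re^{R^2}\sqrt{2\|\Gamma\|}.$$
Total variation is at most the square root of this divergence. ∎

**Lemma A.2 (Calibration).** Fix $(\mu,c)\in\Theta_\infty$. Let $e$ be a unit vector independent of the samples in $J$, and put $A=e^\top\mu$. Then
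$$\mathbb E(\hat A-A)^2+\mathbb E(\hat C-e^\top c)^2\le C/|J|.$$
As $|J|\to\infty$, the following hold up to errors that vanish in $L^1$, uniformly in $(\mu,c)$ and $e$.

(a) For $a_j=\tanh(h_j+L_J[e](x_j))$, the averages of $a_j$, $a_jy_j$ and $a_j^2$ over $J$ are $b$, $V(A^2)+b^2$ and $V(A^2)+b^2$.

(b) The test error of $\operatorname{sign}(h_b+L_J[e](\cdot))$ is $\mathcal E(A^2)$.

*Proof.* We have $e^\top x_j=e^\top c+Ay_j+e^\top z_j$ and $\operatorname{Cov}(t,y)=r-b^2$. The constant $e^\top c$ cancels in $\hat A$ and in $\hat C-e^\top c$. The first claim is then the usual mean square bound for empirical means and covariances.

It follows that, for $x=c+y\mu+z$,
$$\big|L_J[e](x)-(A^2y+A\,e^\top z)\big|\le o_{\mathbb P}(1)\,(1+|e^\top z|),$$
where the factor $o_{\mathbb P}(1)$ does not depend on $x$. Since $\tanh$ is bounded and 1-Lipschitz, (a) follows from the law of large numbers. For (b), use also the fact that the error of $\operatorname{sign}f(e^\top x)$ exceeds the Bayes error given $e^\top x$ by at most $\mathbb E|f(e^\top x)-\mathbb E[y\mid e^\top x]|$. ∎

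**Lemma A.3 (Least favorable midpoint).** Let $v>0$, $(\mu,c)\in\Theta_\tau$ and $g=(v+\beta b)\mu+\beta c$. Then
$$\frac{(g^\top\mu)^2}{\|g\|^2+\eta(v+\beta^2)}\ge G(v+\omega).\tag{4}$$
Equality holds if $\|\mu\|^2=\lambda$ and $c=-\kappa\mu+\nu$, with $\nu\perp\mu$ and $\|\nu\|=\sigma$.

*Proof.* If $\tau\ge b\sqrt\lambda$, then $\beta=\omega=0$. The left side is $v\|\mu\|^4/(v\|\mu\|^2+\eta)$, which increases with $\|\mu\|$.

Otherwise write $c=-x\sqrt\lambda\,\mu/\|\mu\|+\nu$ with $\nu\perp\mu$. Then $|x|\le\tau/\sqrt\lambda<b$ and $\|\nu\|^2\le\tau^2-\lambda x^2$. Put
$$P(x)=v+\beta(b-x)>0,\qquad Q(x)=\eta v+\beta^2(\eta+\tau^2-\lambda x^2).$$
The component of $g$ along $\mu$ is at least $\sqrt\lambda P$, so the left side of (4) is at least $\lambda^2P^2/(\lambda P^2+Q)$. It suffices to show that $D=\eta P^2-(v+\omega)Q$ is nonnegative.

By (1), $P(\kappa)=v+\omega$ and $Q(\kappa)=\eta(v+\omega)$. Thus $D(\kappa)=0$, which gives the equality case. The function $D$ is convex, and
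$$D'(\kappa)=2\beta(v+\omega)(\beta\lambda\kappa-\eta)$$
has the sign of $b\lambda\kappa-\eta-\tau^2$. By the definition of $\kappa$, either $D'(\kappa)=0$, or $D'(\kappa)<0$ and $\kappa$ is the right endpoint $\tau/\sqrt\lambda$. In both cases $D\ge0$ on the interval. ∎

## B Proof of the lower bound

We first bound the Bayes error under the prior
$$\mu\sim\mathcal N(0,\tfrac\lambda pI),\qquad\nu\sim\mathcal N(0,\tfrac{\sigma^2}pI),\qquad c=-\kappa\mu+\nu,$$
with $\mu$ and $\nu$ independent. In Steps 1–3 the triple $(\lambda,\kappa,\sigma)$ is arbitrary, and $\beta,\omega,\Psi$ are defined from it by (1) and (2).

Let $\vartheta=(\mu,c)$, let $\mathcal D_N=(x_i,\tilde y_i)_{i\le N}$, and write $\hat\vartheta_N=(\hat\mu_N,\hat c_N)=\mathbb E[\vartheta\mid\mathcal D_N]$. All moments of $\|\vartheta\|$ are bounded.

**Step 1: the posterior covariance is small.** The sequence $\hat\vartheta_N$ is a martingale bounded in $L^2$. Hence some $N\in[n,n+\sqrt n]$ satisfies
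$$\mathbb E\|\hat\vartheta_{N+1}-\hat\vartheta_N\|^2\le C/\sqrt n.\tag{5}$$
Extra samples can only lower the Bayes error, so we give the learner $N$ samples. Put $M=N+1$ and $\Gamma=\operatorname{Cov}(\vartheta\mid\mathcal D_N)$.

From sample $M$, form
$$\chi_1=\frac{t_M-b}{r-b^2}\,x_M,\qquad\chi=(\chi_1,\ x_M-b\chi_1).$$
Then $\mathbb E[\chi\mid\vartheta,\mathcal D_N]=\vartheta$. Let $e$ be a $\mathcal D_N$-measurable top unit eigenvector of $\Gamma$. Since $\chi$ is $\mathcal D_M$-measurable,
$$\mathbb E\|\Gamma\|=\mathbb E\big[e^\top(\vartheta-\hat\vartheta_N)\;e^\top\chi\big]=\mathbb E\big[e^\top(\hat\vartheta_M-\hat\vartheta_N)\;e^\top\chi\big].$$
We have $\mathbb E(e^\top\chi)^2\le C$, so (5) and the Cauchy–Schwarz inequality give $\mathbb E\|\Gamma\|\to0$.

**Step 2: a new sample sees a scalar channel.** Put $U=\|\hat\mu_N\|^2$. The trace of $\Gamma$ has bounded expectation. Apply Lemma A.1 to $c\pm\mu$ conditionally on $\mathcal D_N$, letting $n\to\infty$ and then $R\to\infty$. The conditional law of $(y_M,\tilde y_M,x_M)$ is within $o_{\mathbb P}(1)$ in total variation of the law under which
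$$x_M=\hat c_N+y_M\hat\mu_N+z_M.$$
The Bayes test error is therefore $\mathbb E\,\mathcal E(U)+o(1)$.

If two joint laws are at total variation distance $\delta$, their posterior means for a $\pm1$ variable differ by at most $4\delta$ in $L^1$. Writing $\hat y_i=\mathbb E[y_i\mid\mathcal D_M]$, we obtain
$$\hat y_M=\tanh\big(h_M+\hat\mu_N^\top(x_M-\hat c_N)\big)+o_{\mathbb P}(1).$$
Given $\mathcal D_N$, both $\hat\mu_N^\top\mu-U$ and $\hat\mu_N^\top(c-\hat c_N)$ have mean zero and variance at most $U\|\Gamma\|$. Hence
$$\hat\mu_N^\top\mu=U+o_{\mathbb P}(1),\qquad\hat y_M=m+o_{\mathbb P}(1),\qquad m:=\tanh(h_M+Uy_M+\hat\mu_N^\top z_M).\tag{6}$$

**Step 3: self-consistency.** Let $X=[x_1,\dots,x_M]$ and $u=(y_i-\kappa)_{i\le M}$. Given the true labels, row $j$ of $X$ is $\mu_ju^\top$ plus independent Gaussian noise with covariance $\Sigma=I+\frac{\sigma^2}p\mathbf 1\mathbf 1^\top$. Therefore
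$$\mathbb E[\mu\mid\mathcal D_M,y_1,\dots,y_M]=\frac{X\Sigma^{-1}u}{p/\lambda+u^\top\Sigma^{-1}u},\qquad\Sigma^{-1}u=u-\frac{M\sigma^2}{p+M\sigma^2}\,\bar u\,\mathbf 1 .$$
Since $\bar u\to b-\kappa$, the entries of $\Sigma^{-1}u$ equal $y_i-b+\beta$ up to a common bounded $o_{\mathbb P}(1)$ term. Also $u^\top\Sigma^{-1}u/M\to1-b^2+\omega$ in probability, and $\|X\|/\sqrt M$ is bounded in $L^4$. Conditioning on $\mathcal D_M$ gives
$$\Big(\frac\eta\lambda+1-b^2+\omega\Big)\hat\mu_M=\frac1M\sum_{i\le M}(\hat y_i-b+\beta)\,x_i+o_{L^2}(1).$$

Let $f$ be bounded and Lipschitz. Take the inner product of both sides with $f(\|\hat\mu_M\|^2)\mu$, and take expectations. On the left, $\mu^\top\hat\mu_M$ may be replaced by $\|\hat\mu_M\|^2$. On the right, all $M$ terms have the same expectation by exchangeability. Using (5) and (6),
$$\Big(\frac\eta\lambda+1-b^2+\omega\Big)\mathbb E[f(U)U]=\mathbb E\big[f(U)(m-b+\beta)\,\mu^\top x_M\big]+o(1).\tag{7}$$
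The replacements are valid because the scalar variables involved are bounded in $L^2$.

Now $\mu^\top x_M=\lambda(y_M-\kappa)+\mu^\top z_M+o_{L^2}(1)$. Conditionally on $(\vartheta,\mathcal D_N)$,
$$\mathbb E\big[(m-b+\beta)(y_M-\kappa)\big]=V(U)+\omega,$$
and Gaussian integration by parts gives
$$\mathbb E\big[(m-b+\beta)\,\mu^\top z_M\big]=(\hat\mu_N^\top\mu)\,\big(1-b^2-V(U)\big).$$
Substituting in (7) and using (6) once more,
$$\mathbb E\Big[f(U)\Big(\frac\eta\lambda+V(U)+\omega\Big)\big(U-\Psi(U)\big)\Big]\to0 .$$
Choose $f(s)=\min\{1,(s-\overline s)_+\}$. The integrand is then nonnegative, and it is bounded away from zero on $\{U\ge\overline s+\delta\}$ for each $\delta>0$. Thus $U\le\overline s+o_{\mathbb P}(1)$. By Step 2, the Bayes error has lower limit at least $\mathcal E(\overline s)$.

**Step 4: from Bayes to minimax.** Approximate the triple of Section 4.1 by triples $(\lambda',\kappa',\sigma')$ with $\lambda<\lambda'<2\lambda$ and $\lambda'\kappa'^2+\sigma'^2<\tau^2$. If $\tau=0$, take instead $\kappa'=\sigma'=0$. Each such prior gives $\Theta_\tau$ probability tending to one, so $\liminf\mathcal R_n(\tau)\ge\mathcal E(\overline s')$, where $\overline s'$ is the corresponding largest fixed point. As the triples converge, every limit point of $\overline s'$ is a fixed point of $\Psi$, and so is at most $\overline s$. This proves Theorem 4.2. ∎

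## C Analysis of the Cross-fitted Relabeling Classifier

Take any sequence of parameters in $\Theta_\tau$. If $\beta=0$, the classifier is invariant under a common translation of the data, so we may set $c=0$. If $\beta>0$, then $\tau<\infty$. Passing to a subsequence, we may therefore assume that $\|\mu\|$, $\|c\|$ and $c^\top\mu$ converge.

Put $v_0=V(0)$. Let $s_k'$ be the limit of the left side of (4) at $v=v_k$, and let $v_{k+1}=V(s_k')$. Lemma A.3 and the monotonicity of $V$ and $G$ give $s_k'\ge s_k$. Equality holds for all $k$ at the least favorable parameters. It remains to show that the error of $\mathrm{CRC}_k$ tends to $\mathcal E(s_k')$.

We now write $\mu,c,z_i$ for the rotated vectors. The $z_i$ are still standard Gaussian, and they are independent of the rotation. The squared norm of one block of a uniform unit vector has mean $(1+o(1))/K$ and variance $O(1/(Kp))$. By Chebyshev's inequality and a union bound, with probability tending to one,
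$$\max_I\big(\|\mu_I\|^2+\|c_I\|^2\big)\le C/K .$$

We prove the following by induction on $k$.

> $(H_k)$ For each fixed $j$, uniformly over pairs $(S,T)$ that omit at most $j$ folds and $j$ blocks, the averages over $S$ of $a_i^k$, $a_i^ky_i$ and $(a_i^k)^2$ converge in $L^1$ to $b$, $v_k+b^2$ and $v_k+b^2$.

The statement $(H_0)$ is the law of large numbers. Assume $(H_k)$, and decompose
$$w_I^k(S,T)=\alpha_I\mu_I+\frac{|S|}n\beta c_I+\zeta_I,$$
where, with $a=a^k(S,T\setminus I)$,
$$\alpha_I=\frac1n\sum_{i\in S}(a_i-\bar a+\beta)y_i,\qquad\zeta_I=\frac1n\sum_{i\in S}(a_i-\bar a+\beta)z_{i,I}.$$

*The signal.* The $\alpha_I$ are bounded, and they converge to $v_k+\beta b$ in $L^2$, uniformly in $I$. Let $g=(v_k+\beta b)\mu+\beta c$. With probability tending to one,
$$\|w^k(S,T)-g-\zeta\|^2\le\frac CK\sum_{I\subset T}(\alpha_I-v_k-\beta b)^2+o(1),$$
where the $o(1)$ term accounts for the omitted folds and blocks. The right side tends to zero in probability.

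*The noise.* The vector $a$ does not use block $I$. Given the rotation, the labels and the other blocks, $\zeta_I$ is therefore $\mathcal N(0,(\varsigma_I/n)\,\mathrm{Id})$, where
$$\varsigma_I=\frac1n\sum_{i\in S}(a_i-\bar a+\beta)^2.$$
The $\varsigma_I$ are bounded, and they converge to $v_k+\beta^2$ in $L^1$, uniformly in $I$. The triangle inequality over the blocks gives
$$\mathbb E\big|\|\zeta\|^2-\eta(v_k+\beta^2)\big|\le o(1)+\frac{CK}{\sqrt n},\qquad\mathbb E|\zeta^\top\mu|+\mathbb E|\zeta^\top c|\le\frac{CK}{\sqrt n}.$$
No independence between different blocks is needed here.

Thus $w=w^k(S,T)$ satisfies $(w^\top\mu)^2/\|w\|^2\to s_k'$ in probability, uniformly over the pairs considered. Given the rotation, $w^k(S\setminus J,T)$ is independent of fold $J$. Lemma A.2(a), averaged over the folds of $S$, gives $(H_{k+1})$. Lemma A.2(b) gives the limiting error $\mathcal E(s_k')$.

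The last assertion of Theorem 4.3 follows by a diagonal argument. ∎

## D Uniqueness of the fixed point

In Sections D.1 and D.2, $t=\tanh h\in(-1,1)$ is a number. Put
$$t_c=1/\sqrt3,\qquad h_c=\operatorname{artanh}t_c=\tfrac12\log(2+\sqrt3)<\tfrac23,\qquad\mathsf P_sf(h)=e^{-s/2}\,\mathbb Ef(h+\sqrt sZ).$$
When $\mathbb Ey=t$, the law of $h+sy+\sqrt sZ$ has density $x\mapsto e^{-s/2}\cosh x/\cosh h$ with respect to $\mathcal N(h,s)$. Moreover $\partial_s\mathsf P_sf=\frac12\mathsf P_s(f''-f)$, and $(\operatorname{sech}^k)''=k^2\operatorname{sech}^k-k(k+1)\operatorname{sech}^{k+2}$. These facts give
$$1-F_t(s)=\operatorname{sech}h\cdot\mathsf P_s[\operatorname{sech}](h),\qquad F_t'(s)=\operatorname{sech}h\cdot\mathsf P_s[\operatorname{sech}^3](h),\tag{8}$$
and, with $\phi=\operatorname{sech}^3\cdot(3\tanh^2-1)$,
$$F_t''(s)=2\operatorname{sech}h\cdot\mathsf P_s\phi(h)=\mathbb E\big[2(1-m_s^2)^2(3m_s^2-1)\big]\le\frac{64}{243}.\tag{9}$$
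The last bound is the value of the integrand at its maximizer $m_s^2=5/9$.

### D.1 A region of concavity

**Lemma D.1.** If $s>0$ and $|h|\le h_c+s$, then $F_t''(s)<0$.

*Proof.* Since $\phi$ is even, $F_t''(s)$ has the sign of
$$\mathcal I(h)=\int\phi(x)\,e^{-x^2/2s}\cosh(hx/s)\,dx .$$
Let $h_1=h_c+s$. For $|h|\le h_1$, the ratio $R(x)=\cosh(hx/s)/\cosh(h_1x/s)$ is nonincreasing in $|x|$. The function $\phi$ is negative for $|x|<h_c$ and positive for $|x|>h_c$. Hence $\phi(x)R(x)\le\phi(x)R(h_c)$, and so $\mathcal I(h)\le R(h_c)\,\mathcal I(h_1)$. It suffices to treat $h_1$, for which
$$\mathcal I(h_1)=e^{h_c^2/2s}\int e^x\phi(x)\,e^{-(x-h_c)^2/2s}\,dx .$$
The Gaussian factor is a positive mixture of indicators of intervals centered at $h_c$. So it is enough to prove that $\int_{h_c-u}^{h_c+u}e^x\phi(x)\,dx<0$ for every $u>0$.

Substituting $T=\tanh x$ gives
$$e^x\phi(x)\,dx=(1+T)(3T^2-1)\,dT=-\tfrac14W'(T)\,dT,\qquad W(T)=(1-T^2)(1+T)(1+3T).$$
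We must show that $W(T_+)>W(T_-)$, where $T_\pm=(t_c\pm v)/(1\pm t_cv)$ and $v=\tanh u\in(0,1)$. A direct substitution gives
$$W(T_\pm)=(1-t_c^2)(1+t_c)(1+3t_c)(1-v^2)\,\frac{(1\pm v)(1\pm av)}{(1\pm t_cv)^4},\qquad a=\frac{3+t_c}{1+3t_c}=4t_c-1>1 .$$
If $av\ge1$, then $W(T_-)\le0<W(T_+)$. If $av<1$, the required inequality is equivalent to
$$\operatorname{artanh}v+\operatorname{artanh}(av)>4\operatorname{artanh}(t_cv).$$
This holds because $\operatorname{artanh}(x)/x$ is strictly increasing on $(0,1)$, both $1$ and $a$ exceed $t_c$, and $1+a=4t_c$. ∎

In particular, $F_t$ is concave when $|t|\le t_c$. By (9), $F_t''(0)>0$ when $t_c<|t|<1$. This proves the convexity statement that follows Proposition 4.5.

### D.2 Proof of Proposition 4.5

By symmetry we may take $t\ge0$. The case $t=1$ is immediate, since $F_1\equiv1>\psi(1)$. For $t<1$, write
$$\Delta_t:=F_t(s)-sF_t'(s)=t^2-\int_0^suF_t''(u)\,du .$$

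**Case $h\le h_c$.** Lemma D.1 gives $\Delta_t>t^2=\psi(t)$.

**Case $h_c<h\le2h_c$.** By Lemma D.1, the integrand is negative for $u\ge h-h_c$. By (9), the integral is thus at most $\frac{32}{243}(h-h_c)^2$. We have $\tanh(2h_c)=\frac32t_c$, and $\tanh$ is concave on $[h_c,2h_c]$. Hence $t-t_c\ge\frac{t_c}{2h_c}(h-h_c)$, and
$$(t-t_c)^2\ge\frac{(h-h_c)^2}{12h_c^2}>\frac3{16}(h-h_c)^2>\frac{32}{243}(h-h_c)^2 .$$
Therefore $\Delta_t>t^2-(t-t_c)^2=\psi(t)$.

**Case $h>2h_c$.** By (8),
$$(1-\Delta_t)\cosh h=\mathsf P_s[\operatorname{sech}+s\operatorname{sech}^3](h).$$
The right side is a convolution of two even unimodal functions, so it is nonincreasing in $h\ge0$. At $h=2h_c$ we have $\cosh h=2$ and $\psi(t)=2/3$, so by the previous case its value there is less than $2/3$. Hence, for $h>2h_c$,
$$\Delta_t>1-\tfrac23\sqrt{1-t^2}\ \ge\ \tfrac2{\sqrt3}\,t-\tfrac13=\psi(t).$$
The second inequality is the Cauchy–Schwarz bound $\frac23\sqrt{1-t^2}+\frac2{\sqrt3}t\le\frac43$. ∎

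### D.3 Proof of Theorem 4.4

Now let $t=\mathbb E[y\mid\tilde y]$ be random again, so that $V=\mathbb EF_t-b^2$. Proposition 4.5 and Jensen's inequality give, for $s>0$,
$$V(s)+\omega-sV'(s)>\mathbb E\psi(t)-b^2+\omega\ge\psi(b)-b^2+\omega .$$
If $\tau=0$, then $\omega=b^2$ and $\psi(b)\ge0$. If $\pi_1\pi_2\ge1/6$, then $b^2\le1/3$ and $\psi(b)=b^2$. In both cases the right side is nonnegative, so $(V(s)+\omega)/s$ is strictly decreasing. Since $V$ is nondecreasing,
$$\frac{\Psi(s)}s=\frac{V(s)+\omega}s\cdot\frac{\lambda^2}{\eta+\lambda(V(s)+\omega)}$$
is strictly decreasing too. Thus $\underline s=\overline s$, and Theorems 4.2 and 4.3 complete the proof. ∎

## E Sharpness of the constant $1/6$

Let $V_0=F_b-b^2$, which is the function $V$ in the absence of labels. We use the following special case of the main theorem of [4], with the overlap of the Gaussian factor eliminated.

> Let $\mu^\circ\sim\mathcal N(0,\frac\lambda pI_p)$, let $u=(y_i-b)_{i\le n}$, and let $\mathbf Z$ be a $p\times n$ standard Gaussian matrix, all independent. Put $Y=\mu^\circ u^\top+\mathbf Z$. If $p/n\to\eta$, then
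> $$\frac1n\mathrm{KL}\big(\mathrm{Law}(Y)\,\|\,\mathrm{Law}(\mathbf Z)\big)\to\max_{0\le s<\lambda}\frac12\int_0^s\big(V_0(x)-G^{-1}(x)\big)\,dx.\tag{10}$$

**Step 1: choice of $\lambda$ and $\eta$.** Here $b^2>1/3$. By (8) and (9), $V_0(0)=0$, $V_0'(0)=(1-b^2)^2$ and $V_0''(0)>0$. So there are $s^\circ>0$ and $D>V_0'(0)$ with
$$\int_0^{s^\circ}(V_0(x)-Dx)\,dx>0.$$
Put $\eta=D\lambda^2$, so that $G^{-1}(x)=Dx/(1-x/\lambda)$. Fix $\lambda$ large enough that the limit in (10) is positive.

Since $G'(0)V_0'(0)=V_0'(0)/D<1$, we have $G(V_0(s))<s$ for all small $s>0$. As $\varepsilon_+=\varepsilon_-\uparrow1/2$, the function $V$ converges pointwise to $V_0$. Since $\omega=0$, it follows that
$$\underline s\to0\quad\text{and}\quad\mathcal E(\underline s)\to\pi_1.\tag{11}$$

**Step 2: an estimator that uses no labels.** By the I-MMSE identity [14], the divergence in (10) equals
$$\frac12\int_0^1\mathbb E\big\|\mathbb E[\mu^\circ u^\top\mid\sqrt\theta\,\mu^\circ u^\top+\mathbf Z]\big\|_F^2\,d\theta .$$
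The integrand is nondecreasing in $\theta$. Let $(\mu',u')$ be a sample from the posterior given $Y$. Then $\mathbb E[(\mu'^\top\mu^\circ)(u'^\top u)]\ge n/C$ for large $n$. Since $|u'^\top u|\le4n$ and $\mathbb E\|\mu^\circ\|^4\le C$, there is $\delta>0$ such that
$$\mathbb P\big(\cos^2\angle(\mu',\mu^\circ)\ge\delta\big)\ge\delta.\tag{12}$$
The sampler is rotation equivariant, so (12) also holds conditionally on the direction of $\mu^\circ$.

**Step 3: transfer to $\Theta_\infty$.** Hold out a set $J$ of $\lceil n^{3/4}\rceil$ samples, and continue to write $n$ for the number that remain. Let $g\in\mathbb R^p$ and $\mathbf Z'$ be fresh standard Gaussian variables. For each multiple $\theta\in(0,1]$ of $n^{-1/2}$, run the sampler of Step 2 on
$$Y_\theta=\theta\big(X-\bar x\mathbf 1^\top+g\mathbf 1^\top/\sqrt n\big)+\sqrt{1-\theta^2}\,\mathbf Z' .$$
Given the true labels, $Y_\theta$ is $\theta\mu(u-\bar u\mathbf 1)^\top$ plus a standard Gaussian matrix.

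One value of $\theta$ satisfies $|\theta\|\mu\|-\sqrt\lambda|\le C/\sqrt n$. Compare this $Y_\theta$ with $Y$, where $\mu^\circ$ is conditioned to have the direction of $\mu$. Given $\|\mu^\circ\|$ and the labels, the two Gaussian matrices have means at Frobenius distance at most
$$2\sqrt n\,\big|\|\mu^\circ\|-\theta\|\mu\|\big|+\sqrt{2\lambda n}\,|\bar u| .$$
This quantity has bounded expectation. It is therefore at most some constant $B$ with probability at least $1-\delta/2$.

If $P,Q$ are unit-covariance Gaussian laws whose means are within distance $B$, then $Q(E)\ge e^{-B^2}P(E)^2$ for every event $E$, by the Cauchy–Schwarz inequality. Combine this with (12) and Jensen's inequality. With probability at least $\delta'=e^{-B^2}\delta^2/4$, one of the candidate unit vectors $e$ satisfies $(e^\top\mu)^2\ge\lambda\delta$. The constants $\delta$ and $\delta'$ depend neither on $(\mu,c)$ nor on the flip rates.

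**Step 4: selection.** Calibrate every candidate on $J$ by (3), and use the one with the largest $|\hat A|$. There are at most $\sqrt n$ candidates and $|J|\ge n^{3/4}$. The mean square bound of Lemma A.2 therefore shows that all the calibrations are simultaneously consistent, so the proof of Lemma A.2(b) applies to the selected candidate. For any fixed flip rates, we obtain
$$\limsup_n\mathcal R_n(\infty)\le\pi_1-\delta'\big(\pi_1-\mathcal E(\lambda\delta)\big).$$
The right side is less than $\pi_1$ and does not depend on the flip rates. Together with (11), this proves Theorem 4.6. ∎

## F Proof of Proposition 5.1

Let $\ell=\tilde y+\rho$, $A=\mathbb E[\ell y]$ and $B=\mathbb E\ell^2$. Theorem 4.2 and Proposition 4.3 of [1] state that the limiting error of LPC is $\varphi(m/\sqrt{\nu-m^2})$, where
$$m=\frac{A\lambda}{\lambda+g},\qquad\nu=\frac{A^2\lambda}{H(\lambda+g)}\Big(\frac{\lambda+1}{\lambda+g}-2(1-H)\Big)+\frac{1-H}HB .$$
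Here $g=1+\gamma(1+\delta)$, where $\delta$ is the positive root of $\gamma\delta^2+(1+\gamma-\eta)\delta=\eta$. The constant $H=1-\eta/g^2\in(0,1)$ is taken as derived in Appendix B.3 of [1].

If $A\le0$, the error is at least $1/2$. If $A>0$, rearranging gives
$$\frac{m^2}{\nu-m^2}=\frac{H\lambda^2}{\lambda+\eta+\eta(1+\lambda/g)^2(B/A^2-1)}\le G(A^2/B),$$
with equality in the limit $\gamma\to\infty$. Since $A=\mathbb E[\ell t]$, the Cauchy–Schwarz inequality gives $A^2/B\le r$, with equality when $\ell$ is a positive multiple of $t$. Such an $\ell$ exists because $t$ is an increasing affine function of $\tilde y$. This proves part 1.

For part 2, equation (8) shows that $V$ is strictly increasing unless $|t|=1$ almost surely, so $q^*>r$. The value $G(q)$ depends on $(q,\eta)$ only through $q/\eta$, which gives the factor $q^*/r$. As $\lambda\to\infty$, we have $s^*\ge G(r)\to\infty$, and $1\ge q^*\ge1-e^{-s^*/2}$ by (8).

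For part 3, we have $G(q)=q/(\pi_1(1+q))$ and $r\ge b^2\ge1/2$. Hence $G(r)\ge1/(3\pi_1)$, and the first claim follows from $\varphi(x)\le\frac12e^{-x^2/2}$. For $\tau=\infty$, every label channel satisfies $\overline s\le G(1-b^2)\le4$. Theorem 4.2 then gives
$$\liminf_n\mathcal R_n(\infty)\ge\mathcal E(4)\ge\pi_1\,\varphi(2-h_b/2),$$
and $h_b\to\infty$ as $\pi_1\to0$. ∎
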